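\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}[section]
\newcommand{\w}{\mathbf w}\newcommand{\y}{\mathbf y}\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}\newcommand{\z}{\mathbf z}\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bE}{\mathbf E}\newcommand{\bS}{\mathbf S}
\newcommand{\bJ}{\mathbf J}\newcommand{\bU}{\mathbf U}\newcommand{\bX}{\mathbf X}
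\newcommand{\bmu}{\bm\mu}\newcommand{\bpsi}{\bm\psi}\newcommand{\bbeta}{\bm\beta}
\newcommand{\bDelta}{\bm\Delta}\newcommand{\FI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf On Fisher Information and the Attainability of Asymptotic Optimality in Least Squares Model Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small ABSTRACT}
\noindent The usual model averaging criteria are not asymptotically loss optimal when a true model of fixed dimension is a candidate. We determine what arbitrary data-driven weights can achieve. The answer is governed by the Fisher information $\FI$ of the errors. If $\FI=\infty$, one feasible criterion for nested models is loss optimal over the whole simplex, with or without a true model and with no condition on the minimal risk. If $\FI<\infty$, no weights are loss optimal in a fixed true model, except on a null set of coefficients. More precisely, put $\rho=1/(\sigma^2\FI)$. With a fixed true model or a diverging minimal risk, the best attainable loss is $\rho$ times the minimal risk plus $1-\rho$ times the expected minimal loss. We attain this bound without knowing the error distribution. Two consequences follow. The sharp constant in Hansen's optimality theorem on the continuous simplex is $1+\rho$. In a fixed true model, all risk optimal weights are inefficient unless the errors are normal.

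\section{Introduction}

Since Hansen (2007) introduced Mallows model averaging (MMA), weight choices for least squares estimators have mainly been justified by asymptotic optimality. This property says that the selected weights do as well, to first order, as the infeasible weights that minimize the loss or the risk. Hansen proved loss optimality for nested models and a discrete weight set when the minimal risk diverges. Wan et al.\ (2010), Zhang (2021), Peng et al.\ (2023) and Peng (2025, 2026) treated continuous weights. Their results give optimality when the minimal risk is large relative to the complexity of the candidate set.

A true model of fixed dimension keeps the minimal risk bounded. For this case, Fang et al.\ (2023) obtained loss optimality of parsimonious model averaging (PMA; Zhang et al., 2020) on a restricted weight set. Xu and Zhang (2024) then found that the restriction matters. On the whole simplex, MMA, PMA and the true model itself all fail to be loss optimal, although the last two are risk optimal. Their finding concerns particular weights. It leaves open whether other weights could succeed, and what the right benchmark is if none can.

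In this paper, we answer both questions for every error distribution with a finite fourth moment. Our contributions are threefold. First, loss optimality in a fixed true model is attainable if and only if the errors have infinite Fisher information. When they do, it is attainable with no assumption on whether any candidate is correct. Second, we derive an exact efficiency bound for all data-driven weights, which covers both a fixed true model and Hansen's setting. It is a convex combination of the two classical benchmarks. Third, we give a Mallows-type quadratic program that attains the bound adaptively.

Section 2 describes the framework. Section 3 discusses earlier results and an example. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

\section{Least Squares Model Averaging}

We observe $\y=\bmu+\e\in\mathbb R^n$. The errors $e_i$ are i.i.d.\ from a fixed distribution $F$ with mean zero, variance $\sigma^2>0$ and $Ee_i^4<\infty$. The covariates are deterministic. There are $M=M_n$ nested candidate models, with projection matrices $\bP_1,\ldots,\bP_M$ of ranks $1\le k_1<\cdots<k_M$. The mean and the candidates may change with $n$. The squared bias of model $m$ is $B_m=\|(\bI-\bP_m)\bmu\|^2$.

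For $\w$ in the simplex $\mathcal H_n=\{\w\in[0,1]^M:\sum_mw_m=1\}$, let
\[
\bP(\w)=\sum_mw_m\bP_m,\quad \hat\bmu(\w)=\bP(\w)\y,\quad L_n(\w)=\|\hat\bmu(\w)-\bmu\|^2,\quad R_n(\w)=EL_n(\w).
\]
A \emph{rule} is any sequence of measurable maps $\y\mapsto\tilde\w\in\mathcal H_n$. It is asymptotically loss optimal or risk optimal if, respectively,
\begin{equation}
L_n(\tilde\w)\big/\inf_{\mathcal H_n}L_n\to_p1,\tag{OPT.1}
\end{equation}
\begin{equation}
R_n(\tilde\w)\big/\inf_{\mathcal H_n}R_n\to_p1.\tag{OPT.2}
\end{equation}
In (OPT.2) the random weights are inserted into the function $R_n$. The two benchmarks are
\[
\xi_n=\inf_{\mathcal H_n}R_n\qquad\text{and}\qquad\zeta_n=E\inf_{\mathcal H_n}L_n\le\xi_n .
\]

The Fisher information of $F$ is $\FI=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $\FI=\infty$ otherwise. Define
\begin{equation}\label{eq:V}
\rho=\frac1{\sigma^2\FI}\in[0,1],\qquad V_n=\rho\,\xi_n+(1-\rho)\,\zeta_n .
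\end{equation}
We have $\rho=1$ only for normal errors. Uniform, centered exponential and discrete errors all have $\rho=0$.

\section{Existing Results and Discussion}

\subsection{Review of the Existing Results}

The literature considers two scenarios.
\begin{itemize}
\item[(S1)] \emph{Fixed true model.} For some $m_0\ge2$, we have $B_{m_0}=0$, $k_{m_0}=O(1)$ and $B_{m_0-1}\to\infty$.
\item[(S2)] \emph{Diverging minimal risk.} We have $\xi_n\to\infty$. A true model may or may not be present.
\end{itemize}
The negative results of Xu and Zhang (2024) concern (S1). They also give sufficient conditions for (OPT.1) when the true dimension diverges.

For sub-Gaussian errors, Peng (2026) shows that the loss of MMA exceeds $\inf L_n$ by $O_p(M_n)$. He also obtains minimax rates over classes of affine estimators under normal errors. Peng et al.\ (2023) obtain risk bounds with polylogarithmic remainders for nested models. These bounds do not determine the limiting ratio when the remainder is as large as $\xi_n$. That happens in (S1), and in (S2) when the coefficients decay geometrically.

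The closest question that we know of outside model averaging is that of Hall and Johnstone (1992). They derive an information bound for estimating the loss-minimizing smoothing parameter. There the bound concerns a second-order term. Here it determines the leading constant.

\subsection{Discussion on the Existing Results}

Two questions remain.
\begin{itemize}
\item[Q1.] Does any rule satisfy (OPT.1) when a true model of fixed dimension is included?
\item[Q2.] What is the smallest loss that a rule can attain? Do risk optimal rules attain it?
\end{itemize}
The following informal calculation indicates why the answers depend on $F$.

\begin{exam}\label{ex:toy}
Take the three orthonormal covariates of Xu and Zhang (2024, Example 3.1), with $k_m=m$, $\beta_2>0$ and $\beta_3=0$, but allow any $F$. Put $S_j=n^{-1/2}\sum_ix_{ij}e_i$. Moving a weight $c/(\sqrt n\beta_2)$ from the true model to the first model gives a loss close to $S_1^2+(S_2-c)^2$. The infeasible choice is $c=\max(S_2,0)$, so $\xi_n\to2\sigma^2$ and $\zeta_n\to3\sigma^2/2$.

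A rule must therefore predict $S_2$. Write $e_i=u_i+v_i$ with $v_i=-f'(e_i)/\{\FI f(e_i)\}$. The two parts are uncorrelated, with variances $(1-\rho)\sigma^2$ and $\rho\sigma^2$. The contribution of the $v_i$ to $S_2$ cannot be distinguished from a change in $\beta_2$. The contribution of the $u_i$ can be recovered from the residuals. Taking $c$ to be its positive part saves $(1-\rho)\sigma^2/2$ on average, which gives $V_n$.
\end{exam}

\section{Main Results}

\subsection{Regularity Conditions}

\begin{condition} $\|\bmu\|^2=O(n)$.\end{condition}
\begin{condition} $k_M/n\to0$.\end{condition}
\begin{condition} For some $\kappa\in(0,1]$, all large $n$ and all $m$,
\[
\max_i(\bP_m)_{ii}+n^{-1}\|(\bP_m-\bP_1)\mathbf 1\|^2\le k_mn^{-\kappa}.
\]
\end{condition}

Condition 1 is customary. The leverage bound in Condition 3 is weaker than the usual $O(k_m/n)$. The second term there is zero if the first model has an intercept or the covariates are centered. We do not assume that $F$ is symmetric or has a density.

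\subsection{A Score-Adjusted Mallows Criterion}

Let $\ell=\lceil\log n\rceil$ and $\hat\sigma^2=\|(\bI-\bP_M)\y\|^2/(n-k_M)$. Let $m(t)$ be the largest $m$ with $k_m\le t$, or $1$ if there is none. Put $\bQ=\bP_{m(\ell^2)}-\bP_1$, and define
\[
\bg(x)=\bigl(x,\ \cos(jx/\ell),\ \sin(jx/\ell):1\le j\le\ell^2\bigr)^\top,\qquad \bJ=\mathrm{diag}(0,1,\ldots,1).
\]
The rule $\hat\w$ has three steps and uses a factor $\phi_n\ge1$.

\medskip\noindent\textbf{Step 1.} Let $\mathbf r=(\bI-\bP_{m(\ell^5)})\y$. Let $\bar\bg$ and $\hat\bS$ be the empirical mean and covariance matrix of the $\bg(r_i)$, and let $\hat\bd$ be the mean of the $\bg'(r_i)$. Set
\[
\hat\ba=(\hat\bS+\bJ)^{-1}\hat\bd,\qquad\hat\FI=\hat\bd^\top\hat\ba,\qquad\hat\psi_i=\hat\ba^\top\{\bg(r_i)-\bar\bg\}/\hat\FI .
\]
If all $r_i$ are equal, set $\hat\FI=1$ and $\hat\bpsi=\mathbf0$. Let $\tilde\y=\y+\bQ\hat\bpsi$ if $\|\bQ\hat\bpsi\|^2\le\ell^3$, and $\tilde\y=\y$ otherwise.

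\medskip\noindent\textbf{Step 2.} Let $\hat m$ minimize $\|(\bI-\bP_m)\y\|^2+\hat\sigma^2(k_m+\phi_nk_m^{3/4})$. Let $\bar m$ be the larger of $\hat m$ and $m(\min\{\hat\FI^{1/2}/\phi_n,\ell^2\})$.

\medskip\noindent\textbf{Step 3.} Among the $\w\in\mathcal H_n$ supported on $\{1,\ldots,\bar m\}$, let $\hat\w$ minimize
\[
\mathcal G_n(\w)=\|\tilde\y-\hat\bmu(\w)\|^2+2\tr\bigl[\{\hat\FI^{-1}\bQ+\hat\sigma^2(\bI-\bQ)\}\bP(\w)\bigr].
\]

The adjusted response only chooses the weights. The final estimator averages the ordinary least squares fits, and the benchmarks use all of $\mathcal H_n$. We call $\phi_n$ \emph{admissible} in (S1) if $\phi_n\to\infty$ and $\phi_n=o(B_{m_0-1})$, and in (S2) if $\phi_n^4=o(\xi_n)$. Thus $\phi_n=1$ is always admissible in (S2). The choice $\phi_n=\log\log n$ covers both (S1) with $B_{m_0-1}\asymp n$ and (S2) with $\xi_n\gtrsim\log n$.

Step 1 is a one-step adaptive estimator in the sense of Stone (1975) and Bickel (1982), with a score estimator of the kind used by Beran (1974) and Cox (1985). The slightly inflated penalty in Step 2 follows an idea of Cavalier and Tsybakov (2001). Step 3 uses a covariance penalty as in Efron (2004).

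\subsection{Asymptotic Loss Optimality}

The first theorem answers Question Q1.

\begin{theorem}\label{thm:dich}
\begin{itemize}
\item[(i)] Suppose that $\FI=\infty$ and Conditions 1--3 hold. Then $\hat\w$ with $\phi_n=1$ satisfies (OPT.1).
\item[(ii)] Suppose that $\FI<\infty$. Let $\bmu=\bX\bbeta$, where $\bX$ is the design matrix of a candidate and has a fixed number of columns. Assume that the eigenvalues of $\bX^\top\bX/n$ are bounded away from $0$ and $\infty$, that the maximal leverage of $\bX$ tends to $0$, and that another candidate uses a fixed proper subset of these columns. Then, for every rule $\tilde\w$ and Lebesgue almost every $\bbeta$,
\[
\limsup_{n\to\infty}\Pr\Bigl\{L_n(\tilde\w)>z\inf_{\mathcal H_n}L_n\Bigr\}>0\qquad\text{for all }z<\infty .
\]
\end{itemize}
\end{theorem}

Part (i) assumes neither (S1) nor (S2). It covers coefficients of order $n^{-1/2}$ and any number of nested models allowed by Condition 2. In part (ii) the rule may depend on $F$. An exceptional set is unavoidable, since the loss minimizer for any one specified $\bbeta$ is itself a rule.

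\begin{remark}\label{rem:nn}
The dichotomy also holds for non-nested models. Part (ii) does not use nesting. For the converse, let the candidates be arbitrary subsets of a fixed number of covariates, all containing a common nonempty model. Apply Step 1 to the pair formed by the common model and the full model, and assume Conditions 1 and 3 for this pair. If $\FI=\infty$, the weights minimizing $\|\tilde\y-\hat\bmu(\w)\|^2$ satisfy (OPT.1).
\end{remark}

\subsection{The Efficiency Bound}

We first record how far apart the two benchmarks can be.

\begin{lemma}\label{lem:gap}
Assume Conditions 1--3.
\begin{itemize}
\item[(i)] In (S1) or (S2), $\zeta_n\ge\{1/2-o(1)\}\xi_n$ and $\xi_n-\zeta_n=O(\log n)+o(\xi_n)$.
\item[(ii)] In (S1), $\xi_n=O(1)$ and $\xi_n-\zeta_n\ge\sigma^2/2-o(1)$.
\item[(iii)] Let $k_m=m$, $M_n\ge\ell^2$ and $B_m=nq^{2m}$ for a fixed $q\in(0,1)$. Then (S2) holds and $\liminf(1-\zeta_n/\xi_n)\ge(1-q)/(2+2q)$.
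\end{itemize}
\end{lemma}

The next two theorems answer Question Q2. As usual in local asymptotic minimax theory, the loss is truncated before taking limits, and $a\wedge b=\min(a,b)$.

\begin{theorem}\label{thm:up}
Assume Conditions 1--3 and either (S1) or (S2), and let $\phi_n$ be admissible. Then
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\left|\frac{E\{L_n(\hat\w)\wedge A\xi_n\}}{V_n}-1\right|=0 .
\]
In (S2), moreover, $L_n(\hat\w)/V_n\to_p1$ and $\inf_{\mathcal H_n}L_n/\zeta_n\to_p1$.
\end{theorem}

\begin{theorem}\label{thm:low}
Assume Conditions 1--3 and either (S1) or (S2), and let $t_n\to\infty$ arbitrarily slowly. There are sets $\mathcal U_n$ with $\bmu\in\mathcal U_n\subset\{\bmu':\|\bmu'-\bmu\|^2\le t_n\xi_n\}$ and the following properties.
\begin{itemize}
\item[(i)] Every sequence $\bmu'\in\mathcal U_n$ satisfies Condition 1 and the same scenario as $\bmu$. Its values of $\xi_n$ and $\zeta_n$ equal those of $\bmu$ up to factors $1+o(1)$.
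\item[(ii)] Every rule $\tilde\w$, even one that depends on $F$ and $\mathcal U_n$, satisfies
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{\bmu'\in\mathcal U_n}\frac{E_{\bmu'}\{\|\hat\bmu(\tilde\w)-\bmu'\|^2\wedge A\xi_n\}}{V_n}\ge1 .
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm:up} applies along every sequence from $\mathcal U_n$. Hence $V_n$ is the exact local minimax loss. Of the gap $\xi_n-\zeta_n$ between the two benchmarks, the data can recover the fraction $1-\rho$ and no more.

\begin{corollary}\label{cor}
Assume Conditions 1--3.
\begin{itemize}
\item[(i)] In (S2), with admissible $\phi_n$,
\[
L_n(\hat\w)\le\{1+\rho+o_p(1)\}\inf_{\mathcal H_n}L_n .
\]
The constant is sharp. If $k_m=m$, $M_n\ge\ell^2$ and $z<1+\rho$, no rule has $\Pr\{L_n(\tilde\w)\le z\inf L_n\}\to1$ for all sequences of means satisfying Condition 1 and (S2).
\item[(ii)] In (S1) or (S2), some rule satisfies (OPT.1) along every sequence from $\mathcal U_n$ if and only if $\FI=\infty$ or $\zeta_n/\xi_n\to1$.
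\item[(iii)] In (S1) or (S2), every rule satisfying (OPT.2) has
\[
\lim_{A\to\infty}\liminf_{n\to\infty}E\{L_n(\tilde\w)\wedge A\xi_n\}/\xi_n\ge1 .
\]
\end{itemize}
\end{corollary}

Part (i) shows that, when $\FI<\infty$, no change of criterion can extend Hansen's theorem to continuous weights. Part (iii) shows that (OPT.2) can exclude the best rules. In (S1) with non-normal errors, $\hat\w$ has strictly smaller asymptotic mean loss than every risk optimal rule. This includes PMA and least squares on the true model.

\subsection{Summary of the Results}

Table 1 evaluates the results for four error distributions.

\begin{table}[htbp]
\centering
\caption{Best attainable performance of least squares model averaging.}
\begin{tabular}{lcccc}
\hline
 & Normal & $t_5$ & Laplace & Uniform\\
\hline
$\rho$ & $1$ & $0.8$ & $0.5$ & $0$\\
$\lim V_n/\sigma^2$ in Example \ref{ex:toy} & $2$ & $1.9$ & $1.75$ & $1.5$\\
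Sharp worst-case loss ratio in (S2) & $2$ & $1.8$ & $1.5$ & $1$\\
(OPT.1) attainable in (S1) & No & No & No & Yes\\
A risk optimal rule attains $V_n$ in (S1) & Yes & No & No & No\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

The failure of loss optimality found by Xu and Zhang (2024) is shared by every weight choice when the Fisher information is finite, and it can be removed when the information is infinite. In general neither classical benchmark is the attainable one, which is given by \eqref{eq:V}.

The results have limits. By Lemma \ref{lem:gap}, the three benchmarks agree to first order when $\xi_n/\log n\to\infty$, so the distinction matters for true models and rapidly decaying coefficients. The bound concerns averages of the least squares fits, and an unrestricted adaptive estimator can do better. The convergence is for each fixed $F$, and we have not studied finite sample performance. Heteroskedastic errors, and the exact bound for large non-nested candidate sets, remain open.

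\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}

\section*{Appendix}

We drop the subscript $n$ where possible, and $C$ denotes a generic constant. Conditions 1--3 are in force, except in the proof of Theorem \ref{thm:dich}(ii).

\subsection{Technical Lemmas}

Put $\bP_0=\mathbf0$, $\bP_{M+1}=\bI$ and $\bE_m=\bP_m-\bP_{m-1}$. Let $\w_m^0$ be the $m$th vertex of $\mathcal H_n$. Write $\bb_m=(\bI-\bP_m)\bmu$ and $\bb(\w)=\sum_mw_m\bb_m$. Then $\ip{\bb_l}{\bb_m}=B_{\max(l,m)}$ and $\hat\bmu(\w)-\bmu=\bP(\w)\e-\bb(\w)$. The sums $\gamma_m=\sum_{l<m}w_l$ range over all sequences $0=\gamma_1\le\cdots\le\gamma_{M+1}=1$, and
\[
\bI-\bP(\w)=\sum_{m=1}^{M+1}\gamma_m\bE_m,\qquad R(\w)=\sum_{m=1}^{M+1}\bigl\{\gamma_m^2\|\bE_m\bmu\|^2+\sigma^2(1-\gamma_m)^2\tr\bE_m\bigr\}.
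\]
In particular, $\xi\ge\sigma^2+B_M$. A minimizer $\w^*$ of $R$ satisfies
\begin{equation}\label{eq:star}
\sum_mw_m^*B_m\le\xi,\qquad\sigma^2\sum_mw_m^*k_m\le\xi .
\end{equation}
To see this, group the indices by the value $\gamma$ of $\gamma_m^*$. Let $s$ and $d$ be the sums of $\|\bE_m\bmu\|^2$ and $\tr\bE_m$ over a group. The group contributes $\gamma s$ and $\sigma^2(1-\gamma)d$ to the two left sides. If $0<\gamma<1$, stationarity makes both equal to its risk $\gamma^2s+\sigma^2(1-\gamma)^2d$. If $\gamma\in\{0,1\}$, both are at most this risk.

By \eqref{eq:star}, we can fix $m^\circ$ with $B_{m^\circ}+\sigma^2k_{m^\circ}\le2\xi$. This factor of two also appears in Cui and Yang (2026).

Let $(x_i,z_i)$ be i.i.d.\ centered pairs, and let $\mathbf A$ be a projection with diagonal entries at most $h$. Separating diagonal and off-diagonal terms gives
\begin{equation}\label{eq:var}
\Var(\x^\top\mathbf A\z)\le\{2Ex_1^2Ez_1^2+hE(x_1^2z_1^2)\}\tr\mathbf A .
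\end{equation}

\begin{lemma}\label{lem:max}
(i) Let $S_0=k_0=0$ and $E(S_m-S_l)^2\le\nu(k_m-k_l)$ for $0\le l<m\le M$. Then $E\max_{m\ge1}S_m^2/k_m^{4/3}\le C\nu$.

(ii) Let $\x$ be random with $E\ip\x\z^4\le\nu^2\|\z\|^4$ for all $\z$, and let $1\le j\le M$. There is a variable $N$ with $EN^2\le C\nu\log(2+B_j/\xi)$ such that
\[
|\ip\x{(\bI-\bP_j)\bb(\w)}|\le N\{\|\bb(\w)\|^2+\xi\}^{1/2}\quad\text{for all }\w .
\]
\end{lemma}

\begin{proof}
(i) This is the Rademacher--Menshov argument. Put $S(t)=S_m$ for the largest $m$ with $k_m\le t$. For an integer $t\le2^i$, $S(t)$ is a sum of at most $i+1$ increments over dyadic subintervals of $(0,2^i]$. At each level, the second moments of these increments add up to at most $\nu2^i$. Hence $E\max_{t\le2^i}S(t)^2\le(i+1)^2\nu2^i$. Multiply by $2^{-4(i-1)/3}$ and sum over $i$.

(ii) Divide $\{j+1,\ldots,M+1\}$ into consecutive groups. Group $0$ has $B_{m-1}\le\xi$, and group $i\ge1$ has $2^{i-1}\xi<B_{m-1}\le2^i\xi$. At most $C\log(2+B_j/\xi)$ groups are nonempty.

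We use Billingsley (1999, Theorem 10.2): if partial sums satisfy $E(S_m-S_l)^4\le(\sum_{l<i\le m}a_i)^2$ with $a_i\ge0$, then $\Pr(\max|S_m|\ge t)\le C(\sum a_i)^2/t^4$. Let $N_i(2^i\xi)^{1/2}$ be the largest absolute tail sum of the $\ip\x{\bE_m\bmu}$ within group $i$. The $\|\bE_m\bmu\|^2$ in that group add up to at most $2^i\xi$, so $EN_i^2\le C\nu$. By Abel summation, the group contributes at most $g_iN_i(2^i\xi)^{1/2}$, where $g_i$ is its largest $\gamma_m$.

Let $\gamma(t)=\gamma_m$ on $(B_m,B_{m-1}]$. Then $\|\bb(\w)\|^2=\int\gamma(t)^2dt$. For $i\ge1$ we have $\gamma(t)\ge g_i$ on $(2^{i-2}\xi,2^{i-1}\xi]$. Therefore $\sum_ig_i^22^i\xi\le\xi+4\|\bb(\w)\|^2$. The Cauchy--Schwarz inequality gives the claim with $N^2=4\sum_iN_i^2$.
\end{proof}

By \eqref{eq:var}, $\hat\sigma^2=\sigma^2+B_M/(n-k_M)+O_p(n^{-1/2})$. Thus $\hat\sigma^2$ and its inverse are $O_p(1)$. Lemma \ref{lem:max}(i) and Condition 2 give, uniformly in $m$,
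\begin{equation}\label{eq:quad}
\e^\top\bP_m\e-\sigma^2k_m=O_p(1)k_m^{2/3},\qquad\e^\top\bP_m\e-\hat\sigma^2k_m=O_p(1)k_m^{2/3}+o_p(\xi).
\end{equation}

We next separate the models with large bias from the others. In (S1), $m_0$ is the true model. In (S2), let $m_0=1$ if $\xi>\ell^{3/2}$, and otherwise let $m_0$ be the first $m$ with $B_m\le\xi^2$. Put $\bH=\bP_{m_0}$, $k=k_{m_0}$ and $T=B_{m_0-1}$, with the convention $T=\infty$ if $m_0=1$. Then $T/\xi\to\infty$, so $m_0\le m^\circ$ for large $n$.

In (S1), $(\bI-\bH)\bb(\w)=\mathbf0$. In (S2), $\log(2+B_{m_0}/\xi)=o(\xi)$. So, for any $\x$ as in Lemma \ref{lem:max}(ii) with $\nu=O(1)$, uniformly in $\w$,
\begin{equation}\label{eq:tail}
\ip\x{(\bI-\bH)\bb(\w)}=o_p(1)\{\|\bb(\w)\|^2+\xi\}.
\end{equation}

Let $\mathcal C$ be the convex cone generated by $\{\bb_l:l<m_0\}$, with $\mathcal C=\{\mathbf0\}$ if $m_0=1$. Let $\Pi$ be the projection onto $\mathcal C$. Define
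\[
\bc(\w)=\sum_{l<m_0}w_l\bb_l,\qquad\theta(\w)=\sum_{l<m_0}w_l,\qquad\Lambda(\bc)=\xi-\sigma^2k+\|\bH\e-\bc\|^2 .
\]
Note that $\bH\bb(\w)=\bH\bc(\w)$. All terms of $R(\w)=\sum_{l,m}w_lw_m\{B_{\max(l,m)}+\sigma^2k_{\min(l,m)}\}$ are nonnegative. Keeping only some of them gives
\begin{equation}\label{eq:head}
\theta(\w)\le\frac{\|\bc(\w)\|}{\sqrt T},\qquad\|\bc(\w)\|\le\|\bb(\w)\|,\qquad R(\w)\ge\|\bc(\w)\|^2+\{1-\theta(\w)\}^2\xi .
\end{equation}
Hence $\theta(\w^*)\to0$, and \eqref{eq:star} gives $\sigma^2k\le\{1+o(1)\}\xi$. In particular, $k\le\ell^2$ for large $n$ whenever $m_0>1$. In (S1) we also have $\xi\le\sigma^2k$, so $\xi-\sigma^2k\to0$ and we may take $m^\circ=m_0$.

\begin{lemma}\label{lem:screen}
For any $\phi\ge1$, $k_{\hat m}=O_p(\xi^{4/3})$ and $B_{\hat m}=O_p(\xi+\phi\xi^{3/4})$. Now let $\phi$ be admissible. In (S1), $\Pr(\hat m=m_0)\to1$. In (S2), $\Pr(\hat m\ge m_0)\to1$ and $R(\bar\w)=\xi+o_p(\xi)$, where $\bar\w$ is $\w^*$ with all weight beyond $\hat m$ moved to $\hat m$.
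\end{lemma}

\begin{proof}
If $\hat m<m^\circ$, then $\|(\bP_{m^\circ}-\bP_{\hat m})\y\|^2\le\hat\sigma^2(k_{m^\circ}+\phi k_{m^\circ}^{3/4})$. Since $\|\bP_{m^\circ}\e\|^2=O_p(\xi)$, the bound on $B_{\hat m}$ follows.

Lemma \ref{lem:max}(ii) gives $\max_{m\ge m^\circ}|\ip\e{\bb_m}|=O_p(\xi^{1/2})$. If $\hat m>m^\circ$, comparison with $m^\circ$ and \eqref{eq:quad} therefore give
\[
\hat\sigma^2\phi\,(k_{\hat m}^{3/4}-k_{m^\circ}^{3/4})\le O_p(1)k_{\hat m}^{2/3}+O_p(\xi).
\]
Hence $k_{\hat m}^{3/4}=O_p(\xi)$. In (S1) the right side is $O_p(1)$ and $\phi\to\infty$, so $\Pr(\hat m>m_0)\to0$. In both scenarios, admissibility gives $B_{\hat m}=o_p(T)$, so $\Pr(\hat m<m_0)\to0$.

In (S2), we have $B_{\hat m}=O_p(\xi)$. Compare $\hat m$ with any $l>\hat m$. By \eqref{eq:quad} and \eqref{eq:tail}, $B_{\hat m}-B_l\le O_p(\phi)k_l^{3/4}+o_p(\xi)$ uniformly in $l$. Passing to $\bar\w$ replaces $\gamma_m^*$ by $1$ for $m>\hat m$. Thus
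\begin{align*}
R(\bar\w)-\xi&\le2\sum_{m>\hat m}(1-\gamma_m^*)\|\bE_m\bmu\|^2=2\sum_{l>\hat m}w_l^*(B_{\hat m}-B_l)\\
&\le O_p(\phi\xi^{3/4})+o_p(\xi)=o_p(\xi),
\end{align*}
by Jensen's inequality and \eqref{eq:star}.
\end{proof}

Below, $\varepsilon(\w)$ denotes any random function with $\sup_\w|\varepsilon(\w)|/\{L(\w)+\xi\}\to_p0$.

\begin{lemma}\label{lem:red}
Assume (S1) or (S2), and let $\phi$ be admissible.

(i) Uniformly in $\w$, $\|\bb(\w)\|^2\le O_p(1)\{L(\w)+\xi\}$ and $L(\w)\ge\Lambda\{\bc(\w)\}-\varepsilon(\w)$.

(ii) Let $\bc\in\mathcal C$ be random with $\|\bc\|^2=O_p(\xi)$. There is a random $\w^c$, supported on $\{1,\ldots,\hat m\}$ with probability tending to one, such that $\|\bc(\w^c)-\bc\|^2=o_p(\xi)$ and $L(\w^c)\le\Lambda(\bc)+o_p(\xi)$.

Consequently, $\inf L=\Lambda(\Pi\bH\e)+o_p(\xi)$.
\end{lemma}

\begin{proof}
For (ii), write $\bc=\sum_{l<m_0}\alpha_l\bb_l$ with $\alpha_l\ge0$. Then $\alpha=\sum_l\alpha_l\le\|\bc\|/\sqrt T=o_p(1)$. On the event $\alpha\le1$, take
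\[
\w^c=(1-\alpha)\bar\w+\sum_{l<m_0}\alpha_l\w_l^0,
\]
where $\bar\w$ means $\w_{m_0}^0$ in (S1).

\emph{Scenario (S1).} Here $\bb(\w)=\bc(\w)$ and
\[
\bH\{\hat\bmu(\w)-\bmu\}=\bH\e-\bc(\w)-\sum_{l<m_0}w_l(\bH-\bP_l)\e .
\]
The last term has norm at most $\theta(\w)\|\bH\e\|=o_p(1)\|\bc(\w)\|$. The squared norm of the left side is at most $L(\w)$, with equality for $\w^c$. Both claims follow.

\emph{Scenario (S2).} We have
\[
L(\w)-R(\w)=\{\e^\top\bP(\w)^2\e-\sigma^2\tr\bP(\w)^2\}-2\ip\e{\bb(\w)-\bb(\w')},
\]
where $\w'$ corresponds to the sequence $\gamma_m^2$. The matrix $\bP(\w)^2$ is a convex combination of the $\bP_m$. By \eqref{eq:quad} and Jensen's inequality, the first term is $O_p(1)R(\w)^{2/3}$. Also $\|\bb(\w')\|\le\|\bb(\w)\|$ and $\|\bH\bb(\w')\|\le\theta(\w)\|\bb(\w)\|\le R(\w)/\sqrt T$. With \eqref{eq:tail}, this gives, uniformly in $\w$,
\begin{equation}\label{eq:LR}
L(\w)=R(\w)-2\ip{\bH\e}{\bc(\w)}+o_p(1)R(\w).
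\end{equation}
Since $\|\bH\e\|^2=\sigma^2k+o_p(\xi)$ and $\|\bc(\w)\|^2\le R(\w)$, we obtain $R(\w)\le O_p(1)\{L(\w)+\xi\}$. Part (i) now follows from \eqref{eq:head}, because $\theta(\w)\xi\le(\xi/T)^{1/2}R(\w)$.

Lemma \ref{lem:screen} and \eqref{eq:head} give $\|\bc(\bar\w)\|^2=o_p(\xi)$, which proves the first claim of (ii). Next, $\ip{\bb_l}{\bb(\bar\w)}\le\sum_m\bar w_mB_m\le\xi+B_{\hat m}=O_p(\xi)$. By convexity, $\tr\bP(\w^c)^2\le\tr\bP(\bar\w)^2+\alpha k$. Hence $R(\w^c)\le\xi+\|\bc\|^2+o_p(\xi)$, and \eqref{eq:LR} completes the proof.
\end{proof}

We turn to Step 1. Let $\bS$ be the covariance matrix of $\bg(e_1)$, and define
\[
\bd=E\bg'(e_1),\quad\ba=(\bS+\bJ)^{-1}\bd,\quad\FI_n=\bd^\top\ba,\quad\psi_i=\ba^\top\{\bg(e_i)-E\bg(e_i)\}/\FI_n .
\]
If $\FI<\infty$, put $s=-f'/f$ and $v_i=s(e_i)/\FI$. Otherwise put $v_i=0$. Let $u_i=e_i-v_i$. These variables are centered, with $Eu_i^2=(1-\rho)\sigma^2$, $Ev_i^2=\rho\sigma^2$ and $Eu_iv_i=0$. We write $\tilde O$ for a bound in probability up to a fixed power of $\ell$.

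\begin{lemma}\label{lem:score}
(i) We have $E\psi_1^2\le Ee_1\psi_1=1/\FI_n\le\sigma^2$. Both $\FI_n$ and $E\psi_1^4$ are $\tilde O(1)$. Moreover, $\FI_n\to\FI$ and $E(\psi_1-v_1)^2\to0$.

(ii) We always have $\hat\FI^{-1}=O_p(1)$. If $\xi\le\ell^4$, then $\hat\FI-\FI_n=\tilde O(n^{-1/2})$ and
\[
\|\tilde\y-\bmu-(\bI-\bQ)\e-\bQ\bpsi\|=\tilde O(n^{-\kappa/2}).
\]
\end{lemma}

\begin{proof}
(i) For $\z=(z_0,\z_+^\top)^\top$, put $p_\z=\z^\top\bg$. Then
\begin{equation}\label{eq:In}
\FI_n=\max_\z\bigl\{2Ep_\z'(e_1)-\Var p_\z(e_1)-\|\z_+\|^2\bigr\},
\end{equation}
and the maximum is at $\ba$. Taking $\z_+=\mathbf0$ gives $\FI_n\ge\sigma^{-2}$. The first row of $(\bS+\bJ)\ba=\bd$ gives $Ee_1\psi_1=1/\FI_n$, and $\ba^\top\bS\ba\le\FI_n$ bounds $E\psi_1^2$. Since $\sigma|z_0|\le\{\Var p_\z(e_1)\}^{1/2}+\ell\|\z_+\|$, we have $\|(\bS+\bJ)^{-1}\|\le C\ell^2$. The $\tilde O(1)$ bounds follow.

By Huber (1981, Theorem 4.2), for every $F$, $\FI$ is the supremum of $2Ep'(e_1)-Ep(e_1)^2$ over compactly supported $C^1$ functions $p$. By mollification, $C^\infty$ functions suffice. Fix one and extend it with period $2\pi\ell$. Its Fourier coefficients are bounded by $C\ell^{-1}(1+|j|/\ell)^{-3}$, so their squares sum to $O(1/\ell)$. Deleting the terms with $|j|>\ell^2$ changes the function and its derivative by $O(1/\ell)$ uniformly. Bounded convergence in \eqref{eq:In} gives $\liminf\FI_n\ge\FI$. This settles the case $\FI=\infty$.

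If $\FI<\infty$, integration by parts gives $Ep_\z'(e_1)=E\{p_\z(e_1)s(e_1)\}$. Hence
\[
\FI_n=\FI-\Var\{p_\ba(e_1)-s(e_1)\}-\|\ba_+\|^2 .
\]
Thus $\FI_n\to\FI$ and the variance tends to zero.

(ii) The empirical form of \eqref{eq:In} gives $\hat\FI^{-1}\le\max(1,\|\y\|^2/n)=O_p(1)$. Let $\xi\le\ell^4$, so that $m(\ell^5)\ge m^\circ$ for large $n$. The vector
\[
\bDelta=\mathbf r-\e=\bb_{m(\ell^5)}-\bP_{m(\ell^5)}\e
\]
has norm $\tilde O(1)$ and satisfies $\bQ\bDelta=-\bQ\e$. It lies in a nonrandom subspace of dimension at most $\ell^5+1$, with projection $\mathbf W$.

Every component of $\bg$ has $|g_j'|\le\ell$ and $|g_j''|\le\ell^2$. By the Cauchy--Schwarz and Chebyshev inequalities, $\bar\bg$, $\hat\bd$ and $\hat\bS$ are within $\tilde O(n^{-1/2})$ of their population values. By the bound on $(\bS+\bJ)^{-1}$, so are $\hat\FI$ and $\hat\ba/\hat\FI$. Taylor's formula gives
\begin{align*}
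g_j(r_i)-\bar g_j={}&\{g_j(e_i)-Eg_j(e_1)\}+d_j\Delta_i\\
&+\{g_j'(e_i)-d_j\}\Delta_i+\omega_{ij}+\{Eg_j(e_1)-\bar g_j\},
\end{align*}
where $|\omega_{ij}|\le\ell^2\Delta_i^2$. We apply $\bQ$ to the last three terms, using $h=\max_iQ_{ii}\le\ell^2n^{-\kappa}$.
\begin{itemize}
\item With $\mathbf D=\mathrm{diag}\{g_j'(e_i)-d_j\}$, the Frobenius norm satisfies $E\|\bQ\mathbf D\mathbf W\|_F^2\le\ell^2\sum_iQ_{ii}W_{ii}\le\ell^2h(\ell^5+1)$.
\item The remainders contribute at most $h^{1/2}\sum_i|\omega_{ij}|\le h^{1/2}\ell^2\|\bDelta\|^2$.
\item The constant is multiplied by $\|\bQ\mathbf1\|\le\ell n^{(1-\kappa)/2}$.
\end{itemize}
All three contributions are $\tilde O(n^{-\kappa/2})$, also after summing over $j$. The first two terms have projections of norm $\tilde O(1)$. Since $\ba^\top\bd/\FI_n=1$, we obtain $\bQ\hat\bpsi=\bQ\bpsi-\bQ\e+\tilde O(n^{-\kappa/2})$. Its squared norm is $O_p(\ell^2)$, so the truncation in Step 1 is inactive with probability tending to one.
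\end{proof}

\begin{lemma}\label{lem:crit}
Assume (S1) or (S2), and let $\phi$ be admissible. There is a variable $G_0$ such that, for all $\w$ supported on $\{1,\ldots,\bar m\}$,
\[
\mathcal G(\w)=G_0+L(\w)+2\ip{\bH\bv}{\bc(\w)}+\varepsilon(\w).
\]
\end{lemma}

\begin{proof}
Put $\tilde\e=\tilde\y-\bmu$. Expanding the square gives
\[
\mathcal G(\w)=\|\tilde\e\|^2+L(\w)+2\ip{\tilde\e}{\bb(\w)}-2\sum_mw_m(Y_m+Z_m),
\]
where
\[
Y_m=\e^\top(\bI-\bQ)\bP_m\e-\hat\sigma^2\tr\{(\bI-\bQ)\bP_m\},\qquad Z_m=\tilde\e^\top\bQ\bP_m\e-\hat\FI^{-1}\tr(\bQ\bP_m).
\]
We have $Y_m=Y_1$ for $m\le m(\ell^2)$. In (S1) this covers all $m\le\bar m$ with probability tending to one. In (S2), any other $m\le\bar m$ satisfies $m\le\hat m$. For these $m$, \eqref{eq:quad} and Lemma \ref{lem:screen} give $Y_m-Y_1=O_p(\xi^{8/9})+o_p(\xi)$ uniformly. For the remaining terms, we split the sequence into two subsequences.

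\emph{Case $\xi>\ell^4$.} Here $m_0=1$, $\bc(\w)=\mathbf0$ and $\|\tilde\e-\e\|^2\le\ell^3=o(\xi)$. By \eqref{eq:tail} and Lemma \ref{lem:red}(i), $\ip{\tilde\e}{\bb(\w)}=\varepsilon(\w)$. Also $\max_m|Z_m|=O_p(\ell^3)=o_p(\xi)$.

\emph{Case $\xi\le\ell^4$.} By Lemma \ref{lem:score}, we may replace $\tilde\e$ by $\x=(\bI-\bQ)\e+\bQ\bpsi$ and $\hat\FI$ by $\FI_n$. We have $E\ip\bpsi{\bQ\z}^4\le(3\sigma^4+hE\psi_1^4)\|\z\|^4$, so \eqref{eq:tail} applies to $\x$. For large $n$, $\bH\bc(\w)$ lies in the range of $\bQ$. Since $E\|\bH(\bpsi-\bv)\|^2=o(k)$,
\[
\ip\x{\bb(\w)}=\ip{\bH\bv}{\bc(\w)}+\varepsilon(\w).
\]
By \eqref{eq:var} and Lemma \ref{lem:score}(i), the variables $\bpsi^\top\bQ\bP_m\e-\FI_n^{-1}\tr(\bQ\bP_m)$ satisfy Lemma \ref{lem:max}(i) with $\nu=C/\FI_n$. As $k_{\bar m}=O_p(\xi^{4/3}+\FI_n^{1/2})$,
\[
\max_{m\le\bar m}|Z_m|=O_p(\xi^{8/9}\FI_n^{-1/2}+\FI_n^{-1/6})+o_p(1).
\]
This is $o_p(\xi)$ if $\xi\to\infty$ or $\FI=\infty$. It remains to consider (S1) with $\FI<\infty$. Then $\bar m=m_0$ with probability tending to one, and $\sum_mw_mZ_m=Z_{m_0}+\theta(\w)O_p(1)=Z_{m_0}+\varepsilon(\w)$.
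\end{proof}

Let $\delta=E\|\Pi\bH\z\|^2$ for $\z\sim N(\mathbf0,\bI)$. In (S1) this is the statistical dimension of $\mathcal C$ in the sense of Amelunxen et al.\ (2014).

\begin{lemma}\label{lem:gauss}
Assume (S1) or (S2), and put $\Lambda_1=\Lambda(\Pi\bH\e)$ and $\Lambda_2=\Lambda(\Pi\bH\bu)$. Both $\Lambda_i/\xi$ are uniformly integrable, and in (S2) $\Lambda_i-E\Lambda_i=o_p(\xi)$. Up to errors $o(\xi)$,
\[
E\Lambda_1=\zeta=\xi-\sigma^2\delta,\qquad E\Lambda_2=\xi-E\|\Pi\bH\bu\|^2=V .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\inf L/\xi\le(B_{m^\circ}+\|\bP_{m^\circ}\e\|^2)/\xi$ is bounded in $L^2$. If $m_0=1$, then $\Lambda_1=\Lambda_2=\xi+\|\bH\e\|^2-\sigma^2k$ and $\delta=0$. The claims then follow from \eqref{eq:var} and Lemma \ref{lem:red}.

Otherwise $k\le\ell^2$. We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider a sum of independent centered vectors in $\mathbb R^d$ whose third absolute moments add up to $b$. For each $t>0$, it can be coupled with a centered normal vector of the same covariance so that their distance exceeds $3t$ with probability at most $CD(1+|\log D|/d)$, where $D=bd/t^3$.

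Let $\bU$ be an orthonormal basis matrix for the range of $\bH$. Apply the coupling to $(\bU^\top\bu,\bU^\top\bv)$, after truncating $u_i$ and $v_i$ at a fixed level and recentering. Then $bd=O(k^{5/2}n^{-\kappa/2})\to0$. Both coupled vectors have fourth moments $O(k^2)$, so their mean squared distance is $o(k)$. Removing the truncation changes the sum and its normal counterpart by an arbitrarily small multiple of $k$ in mean square. Hence $(\bH\bu,\bH\bv)$ can be coupled, with mean squared error $o(k)$, to
\[
\bigl(\sigma\sqrt{1-\rho}\,\bH\z_1,\ \sigma\sqrt\rho\,\bH\z_2\bigr),
\]
where $\z_1$ and $\z_2$ are independent standard normal vectors.

The map $\Pi$ is $1$-Lipschitz and positively homogeneous, and $\ip\x{\Pi\x}=\|\Pi\x\|^2$. Thus
\begin{align*}
\Lambda_1&=\xi-\sigma^2k+\|\bH\e\|^2-\|\Pi\bH\e\|^2,\\
\Lambda_2&=\xi-\sigma^2k+\|\bH\e\|^2-\|\Pi\bH\bu\|^2-2\ip{\bH\bv}{\Pi\bH\bu}.
\end{align*}
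Each term differs from its normal counterpart by $o(k)$ in $L^1$. The normal counterparts of $\Lambda_1$ and $\Lambda_2$ have means $\xi-\sigma^2\delta$ and $\xi-(1-\rho)\sigma^2\delta$. Their variances are $O(k)$ by the Gaussian Poincar\'e inequality. This proves uniform integrability and concentration. Lemma \ref{lem:red} now gives $\zeta=E\Lambda_1+o(\xi)$, and \eqref{eq:V} gives the last identity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

By Lemma \ref{lem:gauss}, it suffices to bound $\delta$.

(i) For $m_0>1$, the cone $\mathcal C$ lies in the orthant generated by the orthogonal vectors $\bE_2\bmu,\ldots,\bE_{m_0-1}\bmu,\bb_{m_0-1}$. Hence $\delta\le(m_0-1)/2\le k/2$, which gives the first claim.

Next, let $\bc\in\mathcal C$ have $\|\bc\|^2=\xi$. For large $n$ it equals $\bc(\w)$ for a $\w$ whose remaining weight is on $m^\circ$. Then $\bH\bb(\w)=\bH\bc$ and $\|\bb(\w)\|^2\le6\xi$. Lemma \ref{lem:max}(ii) with $\x=\bH\z$ and $j=1$ gives $\|\Pi\bH\z\|\le\sqrt7N$. So $\delta=O(\log n)$.

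(ii) The cone contains a ray in the range of $\bH$, so $\delta\ge1/2$.

(iii) Put $m_1=\log n/\{2\log(1/q)\}$. Then $\min_m(B_m+\sigma^2m)=\sigma^2m_1+O(1)$, and this minimum lies between $\xi$ and $2\xi$. So (S2) holds, $m_0/m_1\to1$, and $\sigma^2m_0\ge\{1-o(1)\}\xi$.

The unit vectors $\x_l=\bb_l/\sqrt{B_l}$ have inner products $q^{|l-j|}$. Their Gram matrix therefore has norm at most $\lambda=(1+q)/(1-q)$. Take $\bc=\lambda^{-1}\sum_{l<m_0}\ip{\bH\z}{\x_l}_+\x_l$. Then
\[
\|\Pi\bH\z\|^2\ge2\ip{\bH\z}\bc-\|\bc\|^2\ge\lambda^{-1}\sum_{l<m_0}\ip{\bH\z}{\x_l}_+^2 .
\]
Since $\|\bH\x_l\|^2=1-q^{2(m_0-l)}$, we get $\delta\ge m_0/(2\lambda)-O(1)$. \qed

\subsection{Proof of Theorem \ref{thm:up}}

Let $\bc=\Pi\bH\bu$ and $\hat\bc=\bc(\hat\w)$. With probability tending to one, $\mathcal G(\hat\w)\le\mathcal G(\w^c)$. Lemmas \ref{lem:red} and \ref{lem:crit} give
\begin{equation}\label{eq:basic}
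L(\hat\w)+2\ip{\bH\bv}{\hat\bc}+\varepsilon(\hat\w)\le\Lambda(\bc)+2\ip{\bH\bv}\bc+o_p(\xi).
\end{equation}
The right side is $O_p(\xi)$, and $|\ip{\bH\bv}{\hat\bc}|\le O_p(\xi^{1/2})\{L(\hat\w)+\xi\}^{1/2}$. Therefore $L(\hat\w)=O_p(\xi)$, and Lemma \ref{lem:red}(i) gives $L(\hat\w)\ge\Lambda(\hat\bc)-o_p(\xi)$.

As a function of $\x$, $\Lambda(\x)+2\ip{\bH\bv}\x$ equals $\|\bH\bu-\x\|^2$ plus a constant. By \eqref{eq:basic} and the projection inequality,
\[
\|\hat\bc-\bc\|^2\le\|\bH\bu-\hat\bc\|^2-\|\bH\bu-\bc\|^2\le o_p(\xi).
\]
Inserting this into the upper and lower bounds yields $L(\hat\w)=\Lambda_2+o_p(\xi)$. The theorem follows from Lemmas \ref{lem:red} and \ref{lem:gauss}, since $V\ge\zeta\ge\{1/2-o(1)\}\xi$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

If $m_0=1$, take $\mathcal U_n=\{\bmu\}$. The argument below then applies with $\bDelta=\hat\bc=\mathbf0$. Otherwise choose $\tau\to\infty$ with $\tau\le\ell$, $\tau^2k\le t_n\xi$ and $\tau^2k/T\to0$. Let
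\[
\mathcal U_n=\{\bmu+\bU\bm\vartheta:\bm\vartheta\in[-\tau,\tau]^k\}.
\]
The objects $L$, $R$, $\bc(\cdot)$, $\mathcal C$ and $\Lambda$ continue to refer to $\bmu$.

(i) Let $L'$ and $R'$ be the loss and risk at $\bmu'=\bmu+\bDelta\in\mathcal U_n$, computed with the same $\e$. The estimation error changes by $\{\bI-\bP(\w)\}\bDelta$, whose norm is at most $\theta(\w)\|\bDelta\|=o(1)\|\bb(\w)\|$. By Lemma \ref{lem:red}(i), uniformly in $\w$ and $\bDelta$,
\begin{equation}\label{eq:pert}
R'(\w)=\{1+o(1)\}R(\w),\qquad L'(\w)+\xi=\{1+o_p(1)\}\{L(\w)+\xi\}.
\end{equation}
Both minimal losses are at most $B_{m^\circ}+\|\bP_{m^\circ}\e\|^2$, so we may take expectations. This proves the claims about $\xi$ and $\zeta$. Condition 1 and the scenario are preserved, because $\bDelta$ lies in the range of $\bH$, $\|\bDelta\|^2\le\ell^4$ and $\|\bDelta\|^2=o(T)$.

(ii) Give the coordinates of $\bm\vartheta$ independent priors with density $\tau^{-1}\cos^2\{\pi\vartheta/(2\tau)\}$. The joint density $p$ satisfies $E\|\nabla\log p\|^2=\pi^2k/\tau^2$. Expectations are now over $\bm\vartheta$ and $\e$. Fix $A\ge3$. By \eqref{eq:pert} and Lemma \ref{lem:red}(i),
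\[
E\{L'(\tilde\w)\wedge A\xi\}\ge E[\Lambda\{\bc(\tilde\w)\}\wedge A\xi]-o(\xi).
\]

Let $\hat\bc=\bc(\tilde\w)$ if $\|\bc(\tilde\w)\|^2\le A\xi/4$, and $\hat\bc=\mathbf0$ otherwise. This is a bounded function of $\y$ with values in $\mathcal C$. On the event $\|\bH\e\|^2\le A\xi/16$, we have $\Lambda(\hat\bc)\le\Lambda\{\bc(\tilde\w)\}\wedge A\xi$. On its complement, $\Lambda(\hat\bc)\le C\|\bH\e\|^2$. Since $E\|\bH\e\|^4\le C\xi^2$ and $\Lambda\ge-o(\xi)$,
\begin{align*}
E\{L'(\tilde\w)\wedge A\xi\}&\ge E\Lambda(\hat\bc)-C\xi/A-o(\xi)\\
&\ge\xi-E\|\Pi\bH\bu\|^2-2E\ip{\bH\bv}{\hat\bc}-C\xi/A-o(\xi).
\end{align*}
The second line uses $\|\hat\bc\|^2-2\ip{\bH\bu}{\hat\bc}\ge-\|\Pi\bH\bu\|^2$. By Lemma \ref{lem:gauss}, it remains to show that $E\ip{\bH\bv}{\hat\bc}=o(\xi)$.

This is trivial if $\FI=\infty$. Otherwise we use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). For a bounded measurable $\varphi$, differentiate $E\varphi(\y+\bU\z)$ at $\z=\mathbf0$. The shift can be absorbed either into $\e$ or into $\bm\vartheta$. Both densities have integrable derivatives, so their translates are differentiable in $L^1$. The two calculations give
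\[
E\{\varphi(\y)\,\FI\,\bU^\top\bv\}=-E\{\varphi(\y)\nabla\log p(\bm\vartheta)\}.
\]
Apply this to the coordinates of $\bU^\top\hat\bc$. Then
\[
|E\ip{\bH\bv}{\hat\bc}|\le\frac{\pi(kA\xi)^{1/2}}{2\FI\tau}=o(\xi).
\]
The supremum over $\mathcal U_n$ is at least the prior average, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:dich}}

\emph{Part (i).} By passing to subsequences, we may assume that $\xi\to\infty$ or $\xi=O(1)$. The first case is Theorem \ref{thm:up} with $\rho=0$.

Let $\xi=O(1)$, and put $K=\min(\FI_n^{1/2},\ell^2)\to\infty$. Define $m_-=m(K/2)$ and $m_+=m(\min\{2K,\ell^2\})$. By Lemmas \ref{lem:screen} and \ref{lem:score}, $m^\circ\le m_-\le\bar m\le m_+$ with probability tending to one.

For weights supported on $\{1,\ldots,m_+\}$, differences of fits lie in the range of $\bP_{m_+}-\bP_1$. The penalties in $\mathcal G$ differ by at most $4K/\hat\FI=o_p(1)$. Moreover,
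\[
\|(\bP_{m_+}-\bP_1)(\tilde\y-\bmu)\|^2=O_p(K/\FI_n)+o_p(1)=o_p(1).
\]
Hence, uniformly over $\w$ supported on $\{1,\ldots,m_-\}$,
\begin{equation}\label{eq:bdd}
L(\hat\w)\le L(\w)+o_p(1)\{1+L(\hat\w)^{1/2}+L(\w)^{1/2}\}.
\end{equation}

Let $\w^L$ minimize $L$, so that $L(\w^L)=O_p(1)$. Let $\lambda$ be its total weight beyond $m_-$, and obtain $\w$ by moving this weight to $m_-$. Expanding the loss in each block $m>m_-$ gives
\[
L(\w)-L(\w^L)\le2\sum_{l>m_-}w_l^L\ip\y{\bb_{m_-}-\bb_l}\le\lambda\,O_p(1),
\]
by $B_{m^\circ}=O(1)$ and Lemma \ref{lem:max}(ii). If $m_-=M$, then $\lambda=0$. Otherwise, projecting the estimation error with $\bP_{m_-+1}-\bP_{m^\circ}$ gives
\[
\lambda\|(\bP_{m_-+1}-\bP_{m^\circ})\e\|\le L(\w^L)^{1/2}+B_{m^\circ}^{1/2}=O_p(1).
\]
The rank of this projection diverges, so $\lambda=o_p(1)$ by \eqref{eq:var}. Now \eqref{eq:bdd} yields $L(\hat\w)=\inf L+o_p(1)$.

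Finally, $\inf L\ge\|\bP_1\e\|^2$ and $k_1=O(1)$. By Condition 3 and the Lindeberg central limit theorem, $\|\bP_1\e\|^{-2}=O_p(1)$. This proves (OPT.1).

\medskip
\emph{Part (ii).} We adapt the null set argument of Bahadur (1964). It suffices to treat one integer $z$. Let $\bH$ and $\bP$ be the projections of the true model and the submodel, and put
\[
p_n(\bbeta)=\Pr\nolimits_{\bbeta}\{L(\tilde\w)>z\inf L\}.
\]
Suppose that $p_n\to0$ on a set $\mathcal S$ of positive measure. After shrinking $\mathcal S$, we may assume that it is bounded and that the vector of omitted coefficients is bounded away from zero on it. Then $\bb=(\bH-\bP)\bX\bbeta$ satisfies $\|\bb\|\ge\eta\sqrt n$ on $\mathcal S$ for some $\eta>0$.

Fix $t>0$, and define the matrix $\mathbf T_n$ by $\bX\mathbf T_n\bbeta=\bX\bbeta-tn^{-1/2}\bb$. It tends to the identity. So the measure of $\mathbf T_n\mathcal S\setminus\mathcal S$ tends to zero, and $\int_{\mathcal S}p_n(\mathbf T_n\bbeta)\,d\bbeta\to0$. Hence there are a $\bbeta\in\mathcal S$ and a subsequence along which $p_n(\mathbf T_n\bbeta)\to0$.

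When $\FI<\infty$, the laws of $\e$ and $\e+\x_n$ are mutually contiguous if $\|\x_n\|=O(1)$ and $\max_i|x_{ni}|\to0$ (H\'ajek and \v Sid\'ak, 1967, Chapter VI; van der Vaart, 1998, Chapters 6--7). The leverage assumption makes this applicable to $\x_n=-tn^{-1/2}\bb$. Let $L'(\w)=\|\hat\bmu(\w)-\bX\mathbf T_n\bbeta\|^2$. Under $\bbeta$ and along the subsequence, both events
\[
L(\tilde\w)\le z\inf L\qquad\text{and}\qquad L'(\tilde\w)\le z\inf L'
\]
then have probability tending to one.

Write $\y=\bX\bbeta+\e$. The true model gives $\inf L\le\|\bH\e\|^2$. Putting weight $tn^{-1/2}$ on the submodel and the rest on the true model gives
\[
\inf L'\le\|\bH\e-tn^{-1/2}(\bH-\bP)\e\|^2\le\|\bH\e\|^2 .
\]
By the triangle inequality, $t\eta\le2\sqrt z\,\|\bH\e\|$ with probability tending to one. For large $t$, this contradicts Markov's inequality. \qed

\subsection{Proof of the Results in Remark \ref{rem:nn}}

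Let $B$ be the squared bias of the full model, and let $\bP_1$ be the projection of the common model. The minimal risk of the pair is $B+O(1)$. If it is at most $\ell^4$, Lemma \ref{lem:score} gives $\|\bQ(\tilde\y-\bmu)\|^2=o_p(1)$. Otherwise the truncation gives $\|\bQ(\tilde\y-\bmu)\|^2=O_p(\ell^3)=o_p(B)$.

For large $n$, differences of candidate fits lie in the range of $\bQ$. Projection onto their convex hull is $1$-Lipschitz, so the selected fit is within $\|\bQ(\tilde\y-\bmu)\|$ of $\hat\bmu(\w^L)$. Since $\inf L\ge B+\|\bP_1\e\|^2$ and $\|\bP_1\e\|^{-2}=O_p(1)$, (OPT.1) follows. \qed

\subsection{Proof of Corollary \ref{cor}}

Suppose that a rule has $\Pr\{L(\tilde\w)\le z\inf L\}\to1$ along every sequence from $\mathcal U_n$. Its truncated mean loss is then at most $z\zeta+o(\xi)$, uniformly on $\mathcal U_n$. Theorem \ref{thm:low} gives
\begin{equation}\label{eq:z}
z\ge\limsup V/\zeta=1+\rho\limsup(\xi/\zeta-1).
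\end{equation}

(i) The upper bound follows from Theorem \ref{thm:up} and Lemma \ref{lem:gap}(i). For sharpness, choose $\bmu$ as in Lemma \ref{lem:gap}(iii), which is possible because $k_M<n$. Then \eqref{eq:z} gives $z\ge1+\rho(1-q)/(1+3q)$. Let $q\downarrow0$.

(ii) Necessity follows from \eqref{eq:z} with $z\downarrow1$. If $\FI=\infty$, sufficiency is Theorem \ref{thm:dich}(i). If $\zeta/\xi\to1$, Lemma \ref{lem:gap}(ii) excludes (S1), and Theorem \ref{thm:up} with $\phi=1$ applies.

(iii) By \eqref{eq:head}, (OPT.2) implies $\|\bc(\tilde\w)\|^2=o_p(\xi)$. Lemma \ref{lem:red}(i) then gives $L(\tilde\w)\wedge A\xi\ge\Lambda(\mathbf0)\wedge A\xi-o_p(\xi)$. The variable $\Lambda(\mathbf0)/\xi$ has mean one and bounded second moment, which proves the claim. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
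\item Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294.
\item Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. \emph{Annals of Mathematical Statistics}, 35:1545--1552.
\item Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Annals of Statistics}, 2:63--74.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics}, 10:647--671.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.
\item Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Mathematical Methods of Statistics}, 10:247--282.
\item Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics}, 37:271--288.
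\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. \emph{Journal of the American Statistical Association}, 99:619--632.
\item Fang, F., Yuan, C., and Tian, W. (2023). An asymptotic theory for least squares model averaging with nested models. \emph{Econometric Theory}, 39:412--441.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\item H\'ajek, J. and \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.
\item Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. \emph{Journal of the Royal Statistical Society, Series B}, 54:475--530.
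\item Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica}, 75:1175--1189.
\item Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.
\item Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
\item Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\item Peng, J., Li, Y., and Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.
\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics}, 3:267--284.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wan, A. T. K., Zhang, X., and Zou, G. (2010). Least squares model averaging by Mallows criterion. \emph{Journal of Econometrics}, 156:277--283.
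\item Xu, W. and Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.
\item Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. \emph{Econometric Theory}, 37:388--407.
\item Zhang, X., Zou, G., Liang, H., and Carroll, R. J. (2020). Parsimonious model averaging with a diverging number of parameters. \emph{Journal of the American Statistical Association}, 115:972--984.
\end{list}

\end{document}
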